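# Exact Stability Radius of Long Observer Based Vehicle Platoons Under Couplings of Limited Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Gu and Dai certify the stability of an extended state observer based platoon by the complex stability radius of its closed-loop matrix. This radius tends to zero as the platoon grows, for every choice of stabilizing gains. We ask which margin survives when a perturbation couples each vehicle to at most $w$ vehicles behind it. For identical vehicles and constant complex perturbations, we determine the long-platoon limit of this structured stability radius exactly, for every $w$. The limit is positive, is a valid margin at every length, and is approached by perturbations that are uniform along the platoon. For crosstalk in the predecessor signal it equals $w^w/((w+1)\|G\|_\infty)^{w+1}$, where $G$ is the error propagation transfer function. In general it decays subexponentially in $w$ if and only if the nominal platoon is $\mathcal L_2$ string stable. When $G$ attenuates every nonzero frequency, we obtain the sharp power laws with their constants. Finally, for any positive time headway and any fixed $w$, sufficiently high gains make the margin against distance dependent forces arbitrarily large, uniformly in the platoon length.

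## 1. Introduction

The constant time headway policy allows a predecessor following platoon to be string stable (Klinge & Middleton, 2009; Farnam & Sarlette, 2018). Much effort has gone into finding the smallest usable headway; see Ma, Pagilla and Darbha (2025) for recent results. Liu, Li, Gu and Dai (2020) showed that, for delay-free vehicles, an extended state observer (ESO) fed by on-board sensors permits any positive headway. They establish closed-loop stability, with and without parameter errors, by comparing the norm of a perturbation with the complex stability radius $r_c(\Psi)$ of a $6N\times6N$ matrix $\Psi$, where $N$ is the number of followers.

This certificate raises a question. The radius $r_c$ guards against all perturbations, including those that feed the last vehicle back to the first, and we shall see that it vanishes as $N\to\infty$. Perturbations that only look forward are at the other extreme, since they leave the closed-loop matrix block triangular. Between them lie couplings that reach a few vehicles backward, such as air drag that depends on the distance to the follower. They close loops along the whole platoon. *How strong may such couplings be if the platoon is to be stable at every length?*

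Existing scaling results concern the least stable eigenvalue of a given architecture (Barooah, Mehta & Hespanha, 2009; Hao & Barooah, 2011b) or its disturbance amplification (Hao & Barooah, 2011a). Unstructured radii of Toeplitz matrices are described by pseudospectral theory (Reichel & Trefethen, 1992; Böttcher & Grudsky, 2005). For Toeplitz or sparse perturbations there are numerical methods at fixed dimension (Buttà, Guglielmi & Noschese, 2012; Katewa & Pasqualetti, 2020). Scaled small-gain tests also apply, but for time-invariant perturbations they are conservative in general (Packard & Doyle, 1993).

The closest analytical results are the limiting spectrum of a single banded Toeplitz matrix (Schmidt & Spitzer, 1960) and the theory of absolute instability (Sandstede & Scheel, 2000). We borrow exponential weights and saddle points from them. We know of no earlier exact formula for the worst case over all perturbations of a given norm and reach.

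We give such a formula for identical vehicles and constant complex perturbations.

1. The radius for reach $w$ decreases with $N$ to an explicit positive limit $R(w)$ (Theorem 1). The main point is that a small-gain test with one scalar weight per frequency becomes exact for long platoons. The proof uses the fact that each vehicle passes a single scalar signal to its follower.
2. We have $R(w)^{1/w}\to1/\|G\|_\infty$, so the string stability gain can be read from a margin of closed-loop stability. If $|G(j\omega)|<1$ for $\omega\ne0$, we find the exact asymptotics (Theorem 2) and compare them with those of $r_c$ (Theorem 3).
3. For distance dependent forces of fixed reach, every positive headway is compatible with an arbitrarily large margin, at the cost of high gains (Theorem 4).

Section 2 states the problem and Section 3 derives the transfer functions. Section 4 gives the exact radius, and Section 5 its consequences. Section 6 evaluates the constants for a published design, and Section 7 concludes. The theorems are proved in the appendices.

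We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the $H_\infty$ norm, $^*$ for the conjugate transpose and $\otimes$ for the Kronecker product. The $N\times N$ matrix $S$ has ones on its first subdiagonal and zeros elsewhere. Euler's number is $\mathrm e$, and $f\sim g$ means $f/g\to1$. For a Hurwitz matrix $X$, $r_c(X)=1/\max_\omega\|(j\omega I-X)^{-1}\|$ is the smallest norm of a destabilizing complex perturbation (Hinrichsen & Pritchard, 1986).

## 2. Problem formulation

The leader cruises at a constant velocity $v_0$, and the followers obey
$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=-a_i+u_i,\qquad i=1,\dots,N, \tag{1}$$
with $\tau>0$. Put $e_i=p_{i-1}-p_i-r-hv_i$ and $v_{d,i}=v_{i-1}-v_i$, where $r$ is the standstill distance and $h>0$ is the time headway. The control law of Liu et al. (2020) is
$$
\begin{aligned}
\dot z_{1,i}&=z_{2,i}+\beta_1(v_{d,i}-z_{1,i}),\\
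\dot z_{2,i}&=z_{3,i}+\beta_2(v_{d,i}-z_{1,i})+(a_i-u_i)/\tau,\\
\dot z_{3,i}&=\beta_3(v_{d,i}-z_{1,i}),\\
u_i&=k_pe_i+k_v(v_{d,i}-ha_i)+k_a(z_{2,i}+a_i).
\end{aligned}\tag{2}
$$
With a perturbation input $d_i$ and an output $y_i$, the closed loop has the form
$$\dot x_i=Ax_i+bc\,x_{i-1}+Bd_i,\qquad y_i=Cx_i,\qquad x_0=0, \tag{3}$$
where $b$ is a column and $c$ is a row. We consider three cases.

**Case I (arbitrary state couplings).** Here $x_i=(e_i,v_{d,i},a_i,z_{1,i},z_{2,i},z_{3,i})^T$, $cx_i=a_i$, $b$ is the second unit vector, and $B=C=I$.

**Case II (distance dependent forces).** Here $y_i=p_{i-1}-p_i-r-hv_0$, $x_i=(y_i,v_i-v_0,a_i,z_{1,i},z_{2,i},z_{3,i})^T$ and $cx_i=v_i-v_0$. The last equation of (1) becomes $\tau\dot a_i=-a_i+u_i+d_i$.

**Case III (crosstalk).** Here $B=b$ and $C=c$ in either realization. The signal from the predecessor is contaminated by the corresponding signals of other vehicles.

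The perturbation is $d_i=\sum_l\Delta_{il}y_l$, where $\Delta=(\Delta_{il})$ is a constant complex block matrix. We say that $\Delta$ has *reach* $w\in\{0,1,\dots\}$ if $\Delta_{il}=0$ for $l>i+w$. The other blocks are arbitrary and may differ from vehicle to vehicle. Let $\Phi_N=I\otimes A+S\otimes bc$ and define
$$R_N(w)=\inf\big\{\|\Delta\|:\ \Delta\text{ has reach }w,\ \ \Phi_N+(I\otimes B)\Delta(I\otimes C)\text{ is not Hurwitz}\big\}.$$
In Case I, $R_N(N-1)=r_c(\Phi_N)$. Our objective is to determine $\inf_NR_N(w)$, the largest margin that is valid at every length.

## 3. Transfer functions under the observer based control law

Define
$$\chi(s)=\tau s^3+(1+k_vh)s^2+(k_v+k_ph)s+k_p,\qquad \chi_o(s)=s^3+\beta_1s^2+\beta_2s+\beta_3.$$
When $x_{i-1}=0$ and $d_i=0$, the observer error $(z_{1,i}-v_{d,i},\,z_{2,i}+a_i,\,z_{3,i})$ is autonomous, with characteristic polynomial $\chi_o$. It follows that $\det(sI-A)=\chi\chi_o/\tau$ for every $k_a$. Hence $A$ and $\Phi_N$ are Hurwitz exactly under the following assumption.

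**Assumption 1.** The polynomials $\chi$ and $\chi_o$ are Hurwitz.

Put
$$F=\frac{\beta_2s+\beta_3}{\chi_o},\qquad J=1+\frac{k_as(s+\beta_1)}{\tau\chi_o},\qquad G=\frac{k_as^2F+k_vs+k_p}{\chi},\qquad H=\frac J\chi .$$
In Case II, the Laplace transform of (2) gives $z_{2,i}+a_i=Fa_{i-1}+s(s+\beta_1)d_i/(\tau\chi_o)$. The deviations $\tilde p_i$ from the cruising positions therefore satisfy
$$\tilde p_i=G\tilde p_{i-1}+Hd_i. \tag{4}$$
In all three cases $G=c(sI-A)^{-1}b$, and $G$ is also the nominal transfer function from $e_{i-1}$ to $e_i$. Since $G(0)=1$, $\mathcal L_2$ string stability means $\|G\|_\infty=1$. Expansion at zero gives
$$1-G(s)=hs+O(s^2),\qquad |G(j\omega)|^2=1-\Lambda\omega^2+O(\omega^4),\qquad \Lambda=h^2-\frac{2(1-k_a)}{k_p}. \tag{5}$$

For the chain (3), let
$$M_0=C(sI-A)^{-1}B,\qquad M_1=C(sI-A)^{-1}b\,c(sI-A)^{-1}B.$$
The matrix $M_1$ has rank at most one. The transfer matrix from $d$ to $y$ and its symbol are
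$$T_N=I\otimes M_0+\sum_{l=1}^{N-1}G^{l-1}S^l\otimes M_1,\qquad M(s,\zeta)=M_0+\frac{\zeta M_1}{1-\zeta G}. \tag{6}$$
By (4), $M_0=-H$ and $M_1=H(1-G)$ in Case II. In Case III, $M_0=G$ and $M_1=G^2$.

In Case I, the second row of $A$ is $-c$, so $\|cA^{-1}\|=1$. The steady state for $a_{i-1}=1$ is $-A^{-1}b=((1-k_a)/k_p,h,1,h,0,0)^T$. Thus
$$\|M_1(0)\|=\kappa_0:=\big(1+2h^2+(1-k_a)^2/k_p^2\big)^{1/2}. \tag{7}$$

## 4. Stability radius of long platoons

Let $\mathcal P_\omega=\{\rho\in(0,1]:\rho|G(j\omega)|<1\}$ and define
$$m_\omega(\rho)=\max_{|\zeta|=\rho}\|M(j\omega,\zeta)\|,\qquad \gamma_w(\omega)=\inf_{\rho\in\mathcal P_\omega}\frac{m_\omega(\rho)}{\rho^w},\qquad R(w)=\frac1{\sup_{\omega\in\mathbb R}\gamma_w(\omega)}. \tag{8}$$

**Theorem 1.** *Consider any chain (3) in which $A$ is Hurwitz and neither $M_0$ nor $M_1$ vanishes identically. This includes Cases I–III under Assumption 1. For every $w\ge0$, the sequence $R_N(w)$ is nonincreasing in $N$, and*
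$$\lim_{N\to\infty}R_N(w)=R(w)\in(0,\infty).$$
*The limit is unchanged if $\Delta$ is restricted to the matrices of reach $w$ that have the form*
$$\big(\alpha(S^T)^n+\alpha'(S^T)^{n+1}\big)\otimes\Xi,\qquad n\ge0,\quad \alpha,\alpha'\in\mathbb C,\quad \operatorname{rank}\Xi=1. \tag{9}$$
*If the supremum in (8) is attained at a frequency where $M_1(j\omega)\ne0$, then $R_N(w)-R(w)=O(1/N)$.*

Appendix A contains the proof.

**Corollary 1.** *Let Assumption 1 hold. In Case III, with $0^0=1$,*
$$R(w)=\frac{w^w}{(w+1)^{w+1}\,\|G\|_\infty^{\,w+1}}. \tag{10}$$
*In Case II, with $G$ and $H$ evaluated at $j\omega$,*
$$\frac1{R(w)}=\sup_{\omega\in\mathbb R}\ \inf_{\rho\in\mathcal P_\omega}\ \frac{|H|\,\big(|1-\rho^2G|+\rho|1-G|\big)}{\rho^w\,(1-\rho^2|G|^2)}.$$

**Proof.** In Case III, $m_\omega(\rho)=|G|/(1-\rho|G|)$ increases with $|G|$, so the supremum is attained at the peak of $|G|$. There the best weight is $\rho=w/((w+1)\|G\|_\infty)$, understood as a limit if $w=0$.

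In Case II, $M=H(\zeta-1)/(1-\zeta G)$. The map $\zeta\mapsto(\zeta-1)/(1-\zeta G)$ sends $|\zeta|=\rho$ to the circle with center $(\rho^2\bar G-1)/(1-\rho^2|G|^2)$ and radius $\rho|1-G|/(1-\rho^2|G|^2)$. ∎

**Remark 1.** By (9), couplings that vary along the platoon are asymptotically no more dangerous than uniform ones. The same limit therefore holds for banded perturbations, with $\Delta_{il}=0$ for $|i-l|>w$, and for banded block Toeplitz perturbations. By (10), the $\mathcal L_2$ string stable designs are exactly those that maximize the crosstalk margin, whatever the reach.

**Remark 2.** The number $R(w)$ is also a guaranteed margin for real perturbations, but we do not claim that it is exact for them. It is a margin of stability only, and a perturbed platoon that is stable need not be string stable.

## 5. Robustness, string stability and time headway

We first describe how the margin depends on the reach.

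**Theorem 2.** *Let Assumption 1 hold. Consider the platoon (3) with any $B$ and $C$ for which neither $M_0$ nor $M_1$ vanishes identically.*

*(i) We have $\lim_{w\to\infty}R(w)^{1/w}=1/\|G\|_\infty$. If $\|G\|_\infty=1$, then $\inf_w(w+1)R(w)>0$.*

*(ii) Suppose that $|G(j\omega)|<1$ for $\omega\ne0$. Write $1-|G(j\omega)|\sim\sigma|\omega|^p$ and $\|M_1(j\omega)\|\sim\kappa|\omega|^\nu$ as $\omega\to0$, and put $q=\nu/p$. If $q\ge1$, then $\inf_wR(w)>0$. If $q<1$, then*
$$R(w)\sim\frac{(\sigma/q)^q}{\kappa\,(\mathrm ew)^{1-q}}\qquad(w\to\infty), \tag{11}$$
*where $(\sigma/q)^q=1$ for $q=0$. In particular,*
$$R(w)\sim\frac1{\mathrm e\kappa_0w}\ \text{ in Case I},\qquad R(w)\sim\frac{k_p}h\sqrt{\frac{\Lambda}{\mathrm ew}}\ \text{ in Case II if }\Lambda>0. \tag{12}$$

Appendix B contains the proof. For comparison we record the behavior of the unstructured radius, which follows from standard Toeplitz estimates.

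**Theorem 3.** *Let Assumption 1 hold and consider Case I. Then*
$$\lim_{N\to\infty}r_c(\Phi_N)^{1/N}=\frac1{\|G\|_\infty},\qquad \limsup_{N\to\infty}N\,r_c(\Phi_N)\le\frac{\pi}{2\kappa_0}.$$
*If $|G(j\omega)|<1$ for $\omega\ne0$, then $r_c(\Phi_N)\sim\pi/(2\kappa_0N)$.*

Appendix C contains the proof.

**Remark 3.** The matrix $\Psi$ of Liu et al. (2020) is $\Phi_N$ at $k_a=0$, after the states are reordered and the observer states are replaced by the observer errors. This change of variables and its inverse are bounded uniformly in $N$. Hence $r_c(\Psi)=O(1/N)$ for all stabilizing gains, and by (5) it decays exponentially if $k_ph^2<2$. Their Theorem 1 admits only $k_a<\tau r_c(\Psi)/N$ for $N\ge3$, whereas Section 3 shows that nominal stability places no restriction on $k_a$.

**Remark 4.** The decay of $r_c$ is caused by far-reaching perturbations alone. In a string stable platoon, Theorem 2(i) shows that a destabilizing perturbation of norm $O(1/N)$ must have reach proportional to $N$. If $|G(j\omega)|<1$ for $\omega\neq0$, then for large $w$ the margin $R(w)$ in Case I is asymptotic to the unstructured radius of a platoon of $\pi\mathrm ew/2\approx4.27w$ vehicles.

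The next result shows that a small headway does not by itself limit the margin. It also shows that the hypothesis of Theorem 2(ii) can be met at every headway.

**Theorem 4.** *Fix $h>0$, $k_a\ge0$ and a Hurwitz polynomial $\chi_o$, and let $k_p=k_v=k$. For all sufficiently large $k$, Assumption 1 holds, $|G(j\omega)|<1$ for $\omega\ne0$, and in Case II*
$$R_N(w)\ge\frac{k}{\mathrm e\,\|J\|_\infty\,(1+3\sqrt w)}\qquad\text{for all }N\ge1,\ w\ge0. \tag{13}$$
*The function $J$ does not depend on $k$.*

Appendix D contains the proof.

**Remark 5.** The lower bounds in Theorems 2 and 4 also cover nonlinear time-varying couplings. Let $y\mapsto d$ be causal with $\mathcal L_2$ gain at most $\varepsilon$, and let $d_i$ depend only on $y_1,\dots,y_{i+w}$. Then $\sum_{i\le n}\|d_i\|_{\mathcal L_2}^2\le\varepsilon^2\sum_{i\le n+w}\|y_i\|_{\mathcal L_2}^2$ for every $n$. Multiplying by $(1-\rho^2)\rho^{2n}$ and summing over $n\ge1$ bounds the gain from $(\rho^iy_i)$ to $(\rho^id_i)$ by $\varepsilon\rho^{-w}$. By the small-gain theorem, a well-posed loop is $\mathcal L_2$ stable for each $N$ if $\varepsilon\sup_\omega m_\omega(\rho)<\rho^w$ for one $\rho<1/\|G\|_\infty$. The weights used for the lower bounds in Appendices B and D do not depend on the frequency.

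## 6. Numerical example

We evaluate the constants for the first design of Liu et al. (2020), with nominal lags:
$$\tau=0.1,\quad h=0.3,\quad k_p=8,\quad k_v=40,\quad k_a=1.2,\quad \chi_o=(s+15)^3.$$
Assumption 1 holds. With coefficients rounded, $|\chi\chi_o|^2(1-|G|^2)$ at $s=j\omega$ equals
$$1.02\cdot10^8\omega^2+1.82\cdot10^9\omega^4+2.12\cdot10^7\omega^6+1.10\cdot10^5\omega^8+167\,\omega^{10}+0.01\,\omega^{12}.$$
Thus $|G(j\omega)|<1$ for $\omega\ne0$. Here $\Lambda=0.14$ and $\kappa_0\approx1.087$, which gives the following limits.

| Perturbation | Scaled radius | Limit |
|---|---|---|
| Case I, unlimited reach | $N\,r_c(\Phi_N)$ | $1.446$ |
| Case I, reach $w$ | $w\,R(w)$ | $0.339$ |
| Case II, reach $w$ | $\sqrt w\,R(w)$ | $6.05$ |

In Case III, formula (10) gives $R(1)=1/4$, $R(2)=4/27$ and $R(3)=27/256$.

If the feedforward is removed by setting $k_a=0$, then $\Lambda=-0.16$ and $\|G\|_\infty>1$. The closed-loop eigenvalues do not move, but all these radii now decay exponentially. In this design the observer's acceleration estimate is what turns exponential decay of the margin into algebraic decay.

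## 7. Conclusion

We have determined the length-independent stability radius of a homogeneous predecessor following platoon under constant complex couplings of limited backward reach. It is positive for every stable design, although the unstructured radius tends to zero. Its rate of decay in the reach is fixed by the string stability gain. The exact radius for real perturbations, and for controllers that use several predecessors, remains open.

## Appendix A. Proof of Theorem 1

We need two lemmas. The first is a weak form of the resolvent estimate of Davies and Simon (2006), and we include a proof.

**Lemma 1.** *Let $X\in\mathbb C^{N\times N}$ satisfy $\|X\|\le1$. Suppose that $\|Xv-v\|\le\varepsilon$ for a unit vector $v$ and some $\varepsilon>0$. Then $X$ has an eigenvalue $\lambda$ with $|\lambda|\ge1-4N\varepsilon$.*

**Proof.** Let $Q=((1+2\varepsilon)I-X)^{-1}$. Then $\|Q\|\le1/(2\varepsilon)$ and $Q+Q^*$ is positive semidefinite. From $v=2\varepsilon Qv+Q(v-Xv)$ we get $\operatorname{Re}v^*Qv\ge1/(4\varepsilon)$. Summing over the eigenvalues of $X$ with multiplicity,
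$$\sum_\lambda\operatorname{Re}\frac1{1+2\varepsilon-\lambda}=\operatorname{Re}\operatorname{tr}Q\ge\frac1{4\varepsilon}.$$
Hence $|1+2\varepsilon-\lambda|\le4N\varepsilon$ for some $\lambda$. ∎

In the second lemma $\omega$ is fixed and omitted from the notation.

**Lemma 2.** *Let $M_1\ne0$, and suppose that $\rho\in\mathcal P$ minimizes $\rho^{-w}m(\rho)$. There are a point $\zeta_0$ with $|\zeta_0|=\rho$ and unit vectors $\xi,\eta$ such that $f(\zeta)=\eta^*M(\zeta)\xi$ satisfies*
$$f(\zeta_0)=m(\rho),\qquad \zeta_0f'(\zeta_0)=\ell\,m(\rho),$$
*where $\ell=w$ if $\rho<1$, and $\ell\in[0,w]$ if $\rho=1$.*

**Proof.** Write $m=m(\rho)>0$. Consider the compact set
$$\mathcal K=\{(\zeta,\xi,\eta):\ |\zeta|=\rho,\ \|\xi\|=\|\eta\|=1,\ \eta^*M(\zeta)\xi=m\}$$
and the continuous function $\ell=\zeta f'(\zeta)/f(\zeta)$ on it. At a point of $\mathcal K$, $|f|$ attains its maximum over the disc of radius $\rho$. The tangential derivative of $\log|f|$ vanishes there, and the radial derivative is nonnegative. So $\ell$ is real and nonnegative.

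*Values of $\ell$.* Take $\rho_n\to\rho$ in $\mathcal P$, with $\rho_n\neq\rho$, and maximizing triples $(\zeta_n,\xi_n,\eta_n)$ at radius $\rho_n$. A subsequence converges to a point of $\mathcal K$. With $f_n=\eta_n^*M\xi_n$, the minimality of $\rho$ gives
$$\log|f_n(\zeta_n)|-\log|f_n(\rho\zeta_n/\rho_n)|\ge\log\frac{m(\rho_n)}{m(\rho)}\ge w\log\frac{\rho_n}\rho .$$
Divide by $\log(\rho_n/\rho)$ and pass to the limit. Taking $\rho_n\uparrow\rho$ produces a point of $\mathcal K$ with $\ell\le w$, which settles the case $\rho=1$. If $\rho<1$, taking $\rho_n\downarrow\rho$ also produces a point with $\ell\ge w$. It therefore suffices to show that $\mathcal K$ is connected.

*Connectedness.* On $|\zeta|=\rho$, the matrix
$$\mathcal H(\zeta)=\begin{bmatrix}mI&M(\zeta)\\M(\zeta)^*&mI\end{bmatrix}$$
is positive semidefinite, and it is singular exactly where $\|M(\zeta)\|=m$. Put $t=\zeta/(1-\zeta G)$. Since $M_1$ has rank one, $\det\mathcal H$ is a linear combination of $1$, $t$, $\bar t$ and $t\bar t$. Hence $|1-\zeta G|^2\det\mathcal H$ is a nonnegative trigonometric polynomial of degree at most one in $\arg\zeta$. Its zero set is nonempty, so it is one point or the whole circle.

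This zero set is the image of $\mathcal K$ under the projection onto $\zeta$, and in both cases it is connected. The fiber over $\zeta$ consists of the pairs $(\xi,M(\zeta)\xi/m)$, with $\xi$ in the unit sphere of the leading right singular subspace. That subspace is complex, so the fiber is connected.

If $\mathcal K$ were the union of two disjoint nonempty compact sets, each fiber would lie in one of them. Their projections would then disconnect the image. Thus $\mathcal K$ is connected. ∎

**Proof of Theorem 1.** Padding a destabilizing $\Delta$ with zeros destabilizes every longer platoon, because the perturbed matrix is then block triangular. So $R_N(w)$ is nonincreasing. A fixed small $\rho$ shows that $\gamma_w$ is bounded. The maximum principle gives $m_\omega(\rho)\ge\|M_0(j\omega)\|$, and therefore
$$\gamma_w(\omega)\ge\max\{1,|G(j\omega)|\}^w\,\|M_0(j\omega)\|. \tag{A.1}$$
Hence $0<R(w)<\infty$.

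Since $\Phi_N$ is Hurwitz, $j\omega$ is an eigenvalue of the perturbed matrix if and only if $1$ is an eigenvalue of $T_N(j\omega)\Delta$.

*Step 1: $R_N(w)\ge R(w)$.* Let $\Delta$ have reach $w$ and be destabilizing. After multiplying it by a number in $(0,1]$, we may assume that $1$ is an eigenvalue of $T_N(j\omega)\Delta$ for some $\omega$.

Let $D_\zeta=\operatorname{diag}(\zeta,\dots,\zeta^N)\otimes I$, with identity blocks of the appropriate size. The matrix $\zeta^wD_\zeta\Delta D_\zeta^{-1}$ has blocks $\zeta^{w+i-l}\Delta_{il}$, so it is a polynomial in $\zeta$. Its norm equals $\|\Delta\|$ on the unit circle. By the maximum principle,
$$\|D_\rho\Delta D_\rho^{-1}\|\le\rho^{-w}\|\Delta\|,\qquad 0<\rho\le1.$$
For $\rho\in\mathcal P_\omega$, the matrix $D_\rho T_ND_\rho^{-1}$ is a finite section of the convolution operator with symbol $M(j\omega,\rho\zeta)$, $|\zeta|=1$. Its norm is at most $m_\omega(\rho)$. Thus $1\le\rho^{-w}m_\omega(\rho)\|\Delta\|$ for all such $\rho$, which gives $\|\Delta\|\ge R(w)$.

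*Step 2: reduction of the converse.* The rational matrix $M_1$ vanishes at finitely many frequencies. At those frequencies (A.1) is an equality, and its right-hand side is continuous in $\omega$. Omitting them therefore does not change $\sup_\omega\gamma_w(\omega)$.

Fix $\omega$ with $M_1(j\omega)\ne0$ and $\gamma=\gamma_w(\omega)>0$. All remaining assertions follow if, for large $N$, we find a destabilizing matrix of the form (9) with reach $w$ and norm at most $1/\gamma+O(1/N)$.

For unit vectors $\xi,\eta$, write $f(\zeta)=\eta^*M(\zeta)\xi=\sum_{l\ge0}f_l\zeta^l$. For any $N\times N$ matrix $Y$, the matrices
$$T_N\,(Y\otimes\xi\eta^*)\qquad\text{and}\qquad f(S)\,Y \tag{A.2}$$
have the same nonzero eigenvalues, because $(I\otimes\eta^*)T_N(I\otimes\xi)=f(S)$.

Suppose first that $w=0$, or that $w=1$ and $M_0(j\omega)=0$. Then $\gamma=\|M_w(j\omega)\|$. Choose $\xi,\eta$ with $f_w=\gamma$, and take $Y=(S^T)^w/\gamma$. For $N>w$, the matrix $f(S)Y$ is lower triangular with last diagonal entry $1$. So $Y\otimes\xi\eta^*$ is the required perturbation.

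In all other cases $\rho^{-w}m_\omega(\rho)\to\infty$ as $\rho\to0$. If $|G(j\omega)|\ge1$, it also tends to infinity as $\rho\uparrow1/|G(j\omega)|$. Hence it has a minimizer $\rho\in\mathcal P_\omega$.

*Step 3: the perturbation.* Take $\zeta_0,\xi,\eta,\ell$ from Lemma 2. Put $m=m_\omega(\rho)$, $n=\lfloor\ell\rfloor$, $\theta=\ell-n$, and
$$Y=\frac1m\Big((1-\theta)(\zeta_0S^T)^n+\theta(\zeta_0S^T)^{n+1}\Big),\qquad \Delta=Y\otimes\xi\eta^*.$$
This matrix has reach $w$, since $\theta>0$ implies $n+1\le w$. If $\rho<1$, then $n=w$ and $\theta=0$. So $\|\Delta\|\le\rho^w/m=1/\gamma$, both when $\rho<1$ and when $\rho=1$.

Conjugation by $D_{\zeta_0}$ turns $f(S)Y$ into
$$X=\frac{f(\zeta_0S)}m\,\Big((1-\theta)(S^T)^n+\theta(S^T)^{n+1}\Big).$$
Since $|f|\le m$ on $|\zeta|=\rho$, both factors are contractions.

*Step 4: an approximate eigenvector.* Define $\alpha_l$, $l\in\mathbb Z$, by
$$\sum_l\alpha_l\zeta^l=\frac{f(\zeta_0\zeta)}m\big((1-\theta)\zeta^{-n}+\theta\zeta^{-n-1}\big).$$
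These coefficients do not depend on $N$. They vanish for $l<-n-1$, and they decay geometrically because $\rho|G(j\omega)|<1$. Evaluating the function and its derivative at $\zeta=1$ and using Lemma 2,
$$\sum_l\alpha_l=1,\qquad \sum_ll\,\alpha_l=\ell-(n+\theta)=0. \tag{A.3}$$

Fix a nonzero smooth function $\varphi$ on $\mathbb R$ with compact support in $(0,1)$, and let $v_i=\varphi(i/N)$. For large $N$, shifting the support by $n+1$ places keeps it inside $\{1,\dots,N\}$. Consequently
$$(Xv)_i=\sum_l\alpha_l\,\varphi\big((i-l)/N\big),\qquad 1\le i\le N.$$
By (A.3) and Taylor's formula,
$$|(Xv)_i-v_i|\le\frac{\sup|\varphi''|}{2N^2}\sum_ll^2|\alpha_l|.$$
Since $\|v\|^2\sim N\int|\varphi|^2$, there is a constant $C_1>0$ with $\|Xv-v\|\le C_1N^{-2}\|v\|$ for large $N$.

By Lemma 1, $X$ has an eigenvalue $\lambda$ with $|\lambda|\ge1-4C_1/N>0$. By (A.2), $1$ is an eigenvalue of $T_N(j\omega)\Delta/\lambda$. Thus $\Delta/\lambda$ is destabilizing and has the form (9). Its norm is at most $\gamma^{-1}(1-4C_1/N)^{-1}$, as required in Step 2. ∎

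## Appendix B. Proof of Theorem 2

Let $K$ bound $\|M_0\|$ and $\|M_1\|$ on the imaginary axis, and put $g=\|G\|_\infty\ge1$. We have
$$E_\omega(\rho):=\max_{|\zeta|=\rho}\|M(j\omega,\zeta)-M_0(j\omega)\|=\frac{\|M_1(j\omega)\|}{1/\rho-|G(j\omega)|}.$$
The triangle inequality and $\|M_0(j\omega)\|\le m_\omega(\rho)$ give
$$|m_\omega(\rho)-E_\omega(\rho)|\le K,\qquad m_\omega(\rho)\ge E_\omega(\rho)/2. \tag{B.1}$$

*Part (i).* For $w\ge1$, the weight $\rho=w/((w+1)g)$ gives $\gamma_w(\omega)\le\mathrm eK(w+1)g^w$. Cauchy's estimate for the coefficient of $\zeta^w$ in (6) gives $\gamma_w(\omega)\ge\|M_1(j\omega)\|\,|G(j\omega)|^{w-1}$. We can choose $\omega$ with $M_1(j\omega)\ne0$ and $|G(j\omega)|$ arbitrarily close to $g$. Both claims follow.

*Part (ii).* The stated expansions at zero exist, because $|G(j\omega)|^2$ and $\|M_1(j\omega)\|^2$ are rational in $\omega$. Put $\delta=1-|G(j\omega)|$. This function is bounded away from zero outside every neighborhood of $\omega=0$, and $\|M_1(j\omega)\|\sim\kappa(\delta/\sigma)^q$ as $\omega\to0$.

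If $q\ge1$, then $M_1(0)=0$ and $\|M_1(j\omega)\|/\delta$ is bounded for $\omega\ne0$. Letting $\rho\uparrow1$ in (B.1) bounds $\gamma_w$ uniformly in $w$ and $\omega$.

Now let $q<1$, and write $\rho=(1+t/w)^{-1}$ with $t\ge0$. Then
$$\rho^{-w}=(1+t/w)^w\le\mathrm e^t,\qquad E_\omega(\rho)=\frac{w\|M_1(j\omega)\|}{t+w\delta}. \tag{B.2}$$

For an upper bound on $\gamma_w$, take $t=1-q$ at every frequency. Given $\varepsilon>0$, there is a neighborhood of $\omega=0$, independent of $w$, on which
$$\gamma_w(\omega)\le\mathrm e^{1-q}\Big(K+(1+\varepsilon)\kappa\sigma^{-q}w^{1-q}\frac{(w\delta)^q}{1-q+w\delta}\Big).$$
The last fraction is at most $q^q$, by the weighted arithmetic–geometric mean inequality. Outside the neighborhood, $\gamma_w$ is bounded uniformly in $w$. Therefore
$$\sup_\omega\gamma_w(\omega)\le(1+o(1))\,\kappa(q/\sigma)^q(\mathrm ew)^{1-q}. \tag{B.3}$$

For the matching lower bound, choose $\omega_w\to0$ with $w\delta=q$, taking $\omega_w=0$ if $q=0$. Then
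$$L_w:=w\|M_1(j\omega_w)\|\sim\kappa(q/\sigma)^qw^{1-q}\to\infty,\qquad E_{\omega_w}(\rho)=\frac{L_w}{t+q}.$$
Fix $T$ such that $(1+t/3)^3\ge2\mathrm e(t+1)$ for all $t\ge T$. For $w\ge3$ and $t\ge T$, the second inequality in (B.1) gives $\rho^{-w}m_{\omega_w}(\rho)\ge\mathrm eL_w$. For admissible $t\le T$, the first inequality gives, uniformly in $t$,
$$\rho^{-w}m_{\omega_w}(\rho)\ge(1-o(1))\frac{\mathrm e^t}{t+q}L_w\ge(1-o(1))\,\mathrm e^{1-q}L_w.$$
Hence $\gamma_w(\omega_w)\ge(1-o(1))\mathrm e^{1-q}L_w$. Together with (B.3), this proves (11).

In Case I, (7) gives $q=0$ and $\kappa=\kappa_0$. In Case II with $\Lambda>0$, (5) and $H(0)=1/k_p$ give $p=2$, $\sigma=\Lambda/2$, $\nu=1$ and $\kappa=h/k_p$. These values yield (12). ∎

## Appendix C. Proof of Theorem 3

We have $1/r_c(\Phi_N)=\max_\omega\|T_N(j\omega)\|$. Let $K$ and $g$ be as in Appendix B. For $N\ge2$, the lower left block of (6) and the triangle inequality give
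$$\|M_1(j\omega)\|\,|G(j\omega)|^{N-2}\le\|T_N(j\omega)\|\le KNg^N.$$
In Case I, $M_1(j\omega)$ never vanishes, so the first limit follows.

Put $V_N(\lambda)=\sum_{l=1}^{N-1}\lambda^{l-1}S^l$. By (6), $\|T_N\|$ differs from $\|M_1\|\,\|V_N(G)\|$ by at most $K$. The nonzero part of $V_N(1)$ is the triangular matrix of ones of order $N-1$. Its inverse is a first difference matrix, with singular values $2\sin\frac{(2l-1)\pi}{4N-2}$, $l=1,\dots,N-1$. Hence $\|V_N(1)\|\sim2N/\pi$. Evaluating at $\omega=0$ and using (7) proves the bound on the upper limit.

Suppose now that $|G(j\omega)|<1$ for $\omega\ne0$. Comparing the moduli of the entries gives $\|V_N(G)\|\le\|V_N(1)\|$. For $\omega\ne0$ we also have $\|V_N(G)\|\le1/(1-|G|)$. So $\|T_N(j\omega)\|$ is bounded uniformly in $N$ outside any neighborhood of $\omega=0$. By continuity of $M_1$ at zero, $\max_\omega\|T_N(j\omega)\|\le(1+o(1))\,2\kappa_0N/\pi$. ∎

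## Appendix D. Proof of Theorem 4

By the Routh criterion, $\chi$ is Hurwitz once $(1+kh)(1+h)>\tau$. Put
$$W=\frac{s^2}{k(1+s)},\qquad Z=(1+\tau s)W,\qquad G_n=1+k_aFW,\qquad G_d=1+hs+Z.$$
Then $G=G_n/G_d$ and $\chi=k(1+s)G_d$. For $s=j\omega$,
$$|W|\le\frac{\min\{|\omega|,\omega^2\}}k,\qquad \operatorname{Re}\big[(1-jh\omega)Z\big]=-\frac{\omega^2\big(1+(h\tau+\tau-h)\omega^2\big)}{k(1+\omega^2)}.$$
The function $F$ is bounded on the imaginary axis and does not depend on $k$. So, uniformly in $\omega$ and $k\ge1$,
$$|G_d|^2=1+h^2\omega^2+|Z|^2+O(\omega^2/k),\qquad |G_n|^2=1+O(\omega^2/k).$$
For all large $k$ and all $\omega$ it follows that
$$|G_d|\ge1,\qquad |G_d|^2-|G_n|^2\ge\tfrac12h^2\omega^2+|Z|^2,\qquad |G_d-G_n|\le2h|\omega|+|Z|.$$
The first inequality gives $|H|\le\|J\|_\infty/k$, and the second gives $|G(j\omega)|<1$ for $\omega\ne0$. By the Cauchy–Schwarz inequality, the last two give
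$$|1-G|^2\le9(1-|G|^2)\le18\delta,\qquad \delta=1-|G|.$$

In Case II we have $M_0=-H$ and $M_1=H(1-G)$. For $w\ge1$, taking $t=1$ in (B.2) yields
$$\gamma_w(\omega)\le\mathrm e|H|\Big(1+\frac{w\sqrt{18\delta}}{1+w\delta}\Big)\le\frac{\mathrm e\|J\|_\infty}k\,(1+3\sqrt w),$$
where we used $1+w\delta\ge2\sqrt{w\delta}$. For $w=0$ we have $\gamma_0(\omega)=|H(j\omega)|$, so the same bound holds. Since $R_N(w)\ge R(w)$ by Theorem 1, (13) follows. ∎
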